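\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bo}{\mathcal{O}}
\newcommand{\Dmin}{D_{\min}}
\newcommand{\Dmax}{D_{\max}}

\begin{document}

\title{Exact Bounds of Spearman's Footrule with Missing and Interval-Censored Data: Linear-Time Algorithms and a Hardness Result}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zeng, Adams and Bodenham showed that the smallest and largest values of Spearman's footrule compatible with two partially observed vectors of $n$ distinct values can be computed in $\bo(n^2)$ and $\bo(n^3)$ time. We compute both in $\bo(n)$ time after sorting, which is optimal. Our lower bound applies to a much larger class of data, in which each component of both vectors is only known to lie in an interval of its own. This covers missing, rounded and censored values in any combination, and it gives the nearest neighbour footrule distance between two interval orders in linear time. The upper bound is shown to be a maximum cut problem. It reduces to a single scan for missing data, stays polynomial when ties are also present, and is NP-hard for general intervals. The bounds yield independence tests that control the Type~I error whatever mechanism produced the intervals.
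\end{abstract}

\section{Introduction}

Spearman's footrule \cite{spearman} compares two vectors $X,Y\in\mathbb{R}^n$ by adding up, over all indices, the absolute difference between the rank in $X$ and the rank in $Y$. It is insensitive to outliers and asymptotically normal under independence \cite{dg}. When some components are not observed exactly, the ranks are undetermined, and the footrule is only known to lie between a smallest value $\Dmin$ and a largest value $\Dmax$. These two numbers are the subject of this paper.

Zeng, Adams and Bodenham \cite{zab} determined both numbers when every component is either observed exactly or missing, and the observed values are distinct. They used them to build an independence test that is valid under every missingness mechanism. Their algorithms take $\bo(n^2)$ time for $\Dmin$ and $\bo(n^3)$ time for $\Dmax$, and these orders are reached when a fixed fraction of the data is missing in each possible way.

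Two questions remain. The first is whether the bounds are really more expensive than the footrule itself, which only requires sorting. The second concerns the data. Measurements are often rounded, which creates ties, or censored, which confines them to an interval. Treating such a value as missing discards information and widens the bounds. We ask which of the two bounds can still be computed when this information is kept.

\subsection{Contributions}

Our results are summarised in Table~\ref{tab:summary}.

Theorem~\ref{thm:lower} gives $\Dmin$, and an imputation attaining it, in linear time after sorting, for arbitrary intervals in both vectors. The imputation is read off a single lattice path through the interval endpoints. It is optimal in a stronger sense than required: for every $h$ at once, it minimises the number of ranks $k$ at which more than $h$ of the $k$ lowest indices in $X$ are not among the $k$ lowest in $Y$.

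Proposition~\ref{prop:cut} expresses $\Dmax$ as a maximum cut. In the setting of \cite{zab}, Theorem~\ref{thm:upper} turns this into an explicit formula that is evaluated in linear time after sorting. Theorem~\ref{thm:ties} removes the assumption of distinct values, at a cost that is at most cubic. Theorem~\ref{thm:hard} shows that the upper bound, unlike the lower bound, is NP-hard for general intervals.

Finally, we show that $\Omega(n\log n)$ comparisons are necessary, that every even integer between the bounds is attained, and that the testing method of \cite{zab} extends to censored data.

\begin{table}[ht]
\centering
\caption{Time needed for the exact bounds, including sorting. The numbers $n_1,n_2\le n$ count incomplete pairs that are tied with a complete pair (Section~\ref{sec:ties}).}
\label{tab:summary}
\small
\begin{tabular}{llll}
\hline
Data & Source & $\Dmin$ & $\Dmax$\\
\hline
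Missing, no ties & \cite{zab} & $\bo(n^2)$ & $\bo(n^3)$\\
Missing, no ties & this paper & $\bo(n\log n)$ & $\bo(n\log n)$\\
Missing, with ties & this paper & $\bo(n\log n)$ & $\bo(n\log n+(n_1+1)(n_2+1)n)$\\
Arbitrary intervals & this paper & $\bo(n\log n)$ & NP-hard\\
\hline
\end{tabular}
\end{table}

\subsection{Types of incomplete data}

We record what is known about a component as a closed interval. An exact observation is a single point, a missing value is the whole line, and a value right-censored at $c$ is $[c,\infty)$. Left-censored and interval-censored values are treated likewise. Equal recorded values are regarded as values whose order is unknown, as happens after rounding, so we do not use midranks. The intervals may depend on the underlying data in any way.

\subsection{Related Work}

The closest work is \cite{zab}. Its Theorem~2.10 attains $\Dmin$ by giving each missing component the rank of its partner, and extends a bound of Papaioannou and Loukas \cite{pl} for pairs that are missing entirely. Its Theorem~2.21 attains $\Dmax$ by sending the missing components to the two ends of the ranking, which leaves cubically many candidates. When values are missing in one vector only, or only in whole pairs, \cite{zab} already finds $\Dmax$ in $\bo(n\log n)$ time. Our Proposition~\ref{prop:cut} extends the idea of extreme placement to intervals.

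In the theory of orders, $\Dmin$ is called the nearest neighbour Spearman footrule distance. Brandenburg, Glei{\ss}ner and Hofmeier \cite{bgh} compute it in linear time for two bucket orders (rankings with ties) and for a total order and an interval order. They prove that it is NP-hard for a total order and a general partial order. Their algorithms cover missing values in one vector, but not in both. The case of two interval orders, which Theorem~\ref{thm:lower} settles, contains both of their tractable cases, and we know of no earlier polynomial algorithm for it.

Bounds on other rank statistics over the rankings compatible with imprecise data are studied in \cite{dmh,css}. Breaking the ties of one ranking by the reverse of the other, as we do in Section~\ref{sec:ties}, was used by Fagin et al.\ \cite{fagin}. Brightwell and Massow \cite{bm} proved that the largest Kendall distance between two linear extensions of a general partial order is NP-hard to compute. Our hardness result rests on the theorem of Adhikary, Bose, Mukherjee and Roy \cite{abmr} on cuts in interval graphs.

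\section{Exact Bounds of Spearman's Footrule with Incomplete Data}

\subsection{Notation and definitions}

Let $[n]=\{1,\dots,n\}$. A rank vector is a permutation of $[n]$, and the footrule of two rank vectors is $D(\sigma,\pi)=\sum_{i}|\sigma(i)-\pi(i)|$. The data are closed intervals $I_i\ni X(i)$ and $J_i\ni Y(i)$ for $i\in[n]$. Write $i\prec_X j$ if $\sup I_i<\inf I_j$, and $i\prec_Y j$ if $\sup J_i<\inf J_j$. Partial orders of this form are called interval orders.

\begin{definition}
An \emph{imputation} is a pair of rank vectors $(\sigma,\pi)$ such that $\sigma(i)<\sigma(j)$ whenever $i\prec_X j$, and $\pi(i)<\pi(j)$ whenever $i\prec_Y j$. The minimum and maximum of $D(\sigma,\pi)$ over all imputations are $\Dmin$ and $\Dmax$.
\end{definition}

The imputations are exactly the ranks obtained by choosing a value in each interval and breaking ties arbitrarily. Indeed, $\sigma$ is obtained by giving $i$ the value $\max\{\inf I_j:\sigma(j)\le\sigma(i)\}$, with $-\infty$ replaced by a number below all finite endpoints. For missing data with distinct observed values, $\Dmin$ and $\Dmax$ are the bounds of \cite{zab}.

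Sort the $2n$ endpoints of the $I_i$, listing left endpoints before right endpoints of equal value. Let $a_i<b_i$ be the positions of the endpoints of $I_i$ in this list, and define $a_i'<b_i'$ from the $J_i$ in the same way. Then
\[
i\prec_X j\iff b_i<a_j,\qquad i\prec_Y j\iff b_i'<a_j'.
\]
Running times \emph{after sorting} take these integers, and the knowledge of which sorted values are equal, as given. We use the standard word RAM model.

For rank vectors $\sigma,\pi$ and $0\le k\le n$, put
\[
A_k=\{i:\sigma(i)\le k\},\qquad B_k=\{i:\pi(i)\le k\},\qquad \delta_k=|A_k\setminus B_k|=|B_k\setminus A_k|,
\]
and let $T_h(\sigma,\pi)$ be the number of $k$ with $\delta_k>h$. An index $i$ lies in exactly one of $A_k$ and $B_k$ for $|\sigma(i)-\pi(i)|$ values of $k$. This gives the classical representation (see \cite{ss})
\begin{equation}\label{eq:profile}
D(\sigma,\pi)=2\sum_{k=1}^n\delta_k=2\sum_{h\ge0}T_h(\sigma,\pi).
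\end{equation}
All proofs are given in the Supplementary Material.

\subsection{Lower Bound of Spearman's Footrule}

Throughout this section the intervals are arbitrary. The first sum in \eqref{eq:profile} cannot be minimised term by term. For example, let $X=(1,2,*)$ and $Y=(2,1,*)$, where $*$ is missing. Ranking the missing pair first gives $\delta_1=0$ and ranking it last gives $\delta_2=0$, but no imputation does both. We show that the second sum in \eqref{eq:profile} \emph{can} be minimised term by term.

For a point $z=(s,t)$ of the grid $\{0,\dots,2n\}^2$, define
\[
\alpha(z)=\#\{i: b_i\le s,\ a_i'>t\},\qquad \beta(z)=\#\{i: b_i'\le t,\ a_i>s\},\qquad H(z)=\max\{\alpha(z),\beta(z)\}.
\]
Thus $\alpha$ counts the indices that are certainly below the threshold $s$ in $X$ and certainly above the threshold $t$ in $Y$, and $\beta$ counts the reverse. The function $\alpha$ is non-decreasing in $s$ and non-increasing in $t$, and the opposite holds for $\beta$.

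An \emph{$X$-step} increases $s$ by one and passes one endpoint of one $I_i$. It raises $\alpha$ by one, lowers $\beta$ by one, or changes neither. A \emph{$Y$-step} increases $t$ by one, and it raises $\beta$ by one, lowers $\alpha$ by one, or changes neither. In these three cases we call the step \emph{rising}, \emph{falling} and \emph{neutral}. Algorithm~\ref{alg:lower} crosses the grid while keeping $\alpha$ and $\beta$ balanced. Step number $\tau$ leads from $z_{\tau-1}$ to $z_\tau$, and we write $H_\tau=H(z_\tau)$.

\begin{algorithm}[ht]
\caption{The exact lower bound for arbitrary intervals}\label{alg:lower}
\begin{algorithmic}[1]
\Require The positions $a_i,b_i,a_i',b_i'$ for $i\in[n]$.
\Ensure An imputation $(\sigma_*,\pi_*)$ attaining $\Dmin$.
\State Start at $z_0=(0,0)$ and take $4n$ steps by the following rule. If $\alpha<\beta$, take an $X$-step. If $\alpha>\beta$, take a $Y$-step. If $\alpha=\beta$, take any step that is not rising, or the $X$-step if there is no such step.\label{line:path}
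\For{$i\in[n]$}
\State Let $\nu_i$ be the first step after which both $a_i$ and $a_i'$ have been passed.
\State Let $\mu_i$ be the first step that passes $b_i$ or $b_i'$.
\If{$\mu_i<\nu_i$ (we call $i$ \emph{forced})}
\State Let $x_i$ be the $X$-step and $y_i$ the $Y$-step among $\mu_i,\nu_i$.
\Else{} (we call $i$ \emph{free})
\State Choose $\tau_i\in\{\nu_i,\dots,\mu_i-1\}$ minimising $H_{\tau}$, and set $x_i=y_i=\tau_i+\frac12$.\label{line:rmq}
\EndIf
\EndFor
\State Return the rank vectors $\sigma_*$ of $(x_i)$ and $\pi_*$ of $(y_i)$, breaking ties by index.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:path}
Algorithm~\ref{alg:lower} is well defined and returns an imputation. Along the path $|\alpha-\beta|\le1$. The non-neutral steps split into consecutive pairs, each consisting of an $X$-step and a $Y$-step, and $\alpha=\beta$ exactly when an even number of them has been taken. The rising steps are the $\mu_i$, and the falling steps are the $\nu_i$, of the forced indices.
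\end{lemma}

We call the second step of each pair a \emph{closing} step. The cost of the imputation can be read from the path.

\begin{lemma}\label{lem:cost}
For $(\sigma_*,\pi_*)$, the numbers $\delta_1,\dots,\delta_n$ are, in some order, the values $H_\tau$ at the closing steps $\tau$ together with the values $H_{\tau_i}$ of the free indices $i$.
\end{lemma}

To compare this cost with that of other imputations, define
\[
M(z)=\{i: b_i\le s\text{ or }b_i'\le t\},\qquad N(z)=\{i:a_i\le s\text{ and }a_i'\le t\}.
\]
Both sets grow with $z$ in the coordinatewise order. The set $M(z)\setminus N(z)$ is the disjoint union of the sets counted by $\alpha$ and $\beta$, so
\begin{equation}\label{eq:MN}
|M(z)\setminus N(z)|=\alpha(z)+\beta(z).
\end{equation}
An \emph{excursion above $h$} is a pair of times $(\ell,r)$ with $r\ge\ell+2$, $H_\ell=H_r=h$ and $H_\tau>h$ for $\ell<\tau<r$. We attach to it the set $E=M(z_r)\setminus N(z_\ell)$. Part (ii) of the next lemma says that no other route through the grid can avoid an excursion.

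\begin{lemma}\label{lem:exc}
Let $h\ge0$ be an integer.
\begin{enumerate}
\item[(i)] For each excursion $(\ell,r)$ above $h$, we have $\alpha=\beta=h$ at both $z_\ell$ and $z_r$.
\item[(ii)] For each excursion $(\ell,r)$ above $h$, every grid point $z$ with $H(z)\le h$ satisfies $z\le z_\ell$ or $z\ge z_r$.
\item[(iii)] $T_h(\sigma_*,\pi_*)=\sum(|E|-2h-1)$, where the sum runs over the excursions above $h$.
\end{enumerate}
\end{lemma}

This leads to the main result on the lower bound.

\begin{theorem}\label{thm:lower}
For arbitrary intervals, every imputation $(\sigma,\pi)$ satisfies
\[
T_h(\sigma,\pi)\ge T_h(\sigma_*,\pi_*)\qquad\text{for all }h\ge0.
\]
In particular $\Dmin=D(\sigma_*,\pi_*)$. The imputation $(\sigma_*,\pi_*)$ is computed in $\bo(n)$ time after sorting.
\end{theorem}

It follows that the same imputation minimises $\sum_k\varphi(\delta_k)$ for every non-decreasing function $\varphi$.

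\begin{remark}\label{rem:lower}
The running time is obtained as follows. Passing $b_i$ is rising exactly when $a_i'>t$, and passing $a_i$ is falling exactly when $b_i'\le t$; the $Y$-steps are symmetric. Hence each step in line~\ref{line:path} takes constant time. An array of length $\bo(n)$ can be preprocessed in $\bo(n)$ time so that the position of a minimum in any subarray is found in constant time \cite{bfc}, which handles line~\ref{line:rmq}. The final ranking is a counting sort of half-integers bounded by $4n$.
\end{remark}

\subsection{Upper Bound of Spearman's Footrule}

We begin with a formula that holds for arbitrary intervals. For $S\subseteq[n]$, let $\sigma_S$ rank the indices by the keys $b_i$ for $i\in S$ and $a_i$ for $i\notin S$. Let $\pi_S$ rank them by the keys $a_i'$ for $i\in S$ and $b_i'$ for $i\notin S$. So the members of $S$ are placed as high as possible in $X$ and as low as possible in $Y$. Put $g(S)=\sum_{i\in S}\{\sigma_S(i)-\pi_S(i)\}$.

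\begin{proposition}\label{prop:cut}
Each $(\sigma_S,\pi_S)$ is an imputation, and
\begin{equation}\label{eq:cut}
g(S)=\#\{(i,j)\in S\times S^c: i\not\prec_X j\}-\#\{(i,j)\in S\times S^c: j\prec_Y i\}.
\end{equation}
Moreover $\Dmax=2\max_S g(S)$, and $(\sigma_S,\pi_S)$ attains $\Dmax$ whenever $S$ maximises $g$.
\end{proposition}

We now treat three cases of increasing generality.

\subsubsection{Missing values without ties}

Suppose that each interval is a point or the whole line. Let $C$ be the set of complete pairs. As in \cite{zab}, let $U$, $V$ and $W$ be the sets of indices where only $X$, only $Y$, and both values are missing. Write $m_1,m_2,m_3$ for their sizes and $m=m_1+m_2$. In this subsection the observed values of each vector are distinct.

Let $R_i$ be the rank of $X(i)$ among the observed values of $X$, and $R_i'$ the rank of $Y(i)$ among those of $Y$. Define
\[
e_i=\begin{cases}\#\{j\in C: Y(j)<Y(i)\},& i\in U,\\ \#\{j\in C: X(j)>X(i)\},& i\in V,\end{cases}
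\]
and let $e_{(1)}\le\dots\le e_{(m)}$ be these $m$ numbers in order. Finally, set
\begin{align*}
\Phi(c)&=\sum_{i\in C}\max\{R_i-R_i'+m_1+m_3-c,\ 0\},\\
F(p,w)&=\Phi(p+2w)+(p+w)(n-p-w)-\sum_{j=1}^p e_{(j)}.
\end{align*}

\begin{theorem}\label{thm:upper}
For missing data with distinct observed values,
\[
\Dmax=2\max\{F(p,w):0\le p\le m,\ 0\le w\le m_3\}.
\]
Algorithm~\ref{alg:upper} returns this value. Both $\Dmax$ and an imputation attaining it are computed in $\bo(n)$ time after sorting.
\end{theorem}

The formula merges $U$ and $V$ into one list, which removes one of the three parameters in \cite{zab}. A second parameter is removed by concavity: once $c=p+2w$ is fixed, the term $\Phi$ is constant and the rest of $F$ is concave in $p$.

\begin{algorithm}[ht]
\caption{The exact upper bound for missing data without ties}\label{alg:upper}
\begin{algorithmic}[1]
\Require The sets $C,U,V,W$ and the ranks $R_i,R_i'$.
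\Ensure $\Dmax$.
\State Compute the $e_{(j)}$, their partial sums, and $\Phi(c)$ for $0\le c\le m+2m_3$.
\State For $2\le p\le m$, set $\psi_p=n+1-p-e_{(p-1)}-e_{(p)}$.
\For{$c=0,\dots,m+2m_3$}
\State Let $\bar p(c)$ be the largest $p\in\{2,\dots,m\}$ with $p\equiv c\pmod 2$ and $\psi_p>c$, or $c\bmod 2$ if there is none.
\State Let $P(c)=\{p: p\equiv c\pmod 2,\ \max(0,c-2m_3)\le p\le\min(m,c)\}$.
\State If $P(c)\neq\emptyset$, evaluate $F(p,(c-p)/2)$ at the element $p$ of $P(c)$ closest to $\bar p(c)$.
\EndFor
\State Return twice the largest value found.
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:upper}
The $e_i$ are found by one pass through each sorted vector and ordered by a counting sort. The difference $\Phi(c)-\Phi(c+1)$ is the number of $i\in C$ with $R_i-R_i'+m_1+m_3>c$, so a second counting sort gives all values of $\Phi$. Since $\bar p(c+2)\le\bar p(c)$, all values of $\bar p$ are found with one decreasing pointer for each parity. Each evaluation of $F$ then takes constant time, and the total is $\bo(n)$.
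\end{remark}

\subsubsection{Missing values with ties}\label{sec:ties}

Each interval is still a point or the whole line, but observed values may now coincide. Let $U_0$ be the set of $i\in U$ such that $Y(i)=Y(j)$ for some $j\in C$. Let $V_0$ be the set of $i\in V$ such that $X(i)=X(j)$ for some $j\in C$. Write $n_1=|U_0|$ and $n_2=|V_0|$.

\begin{definition}\label{def:ties}
For $0\le u\le n_1$ and $0\le v\le n_2$, the data set $\mathcal{T}(u,v)$ is formed as follows.
\begin{enumerate}
\item List $U_0$ by increasing $Y$, and then by decreasing index. Give the first $u$ members the provisional $X$-value $+\infty$, and give all other members of $U$ the provisional $X$-value $-\infty$.
\item List $V_0$ by increasing $X$, and then by increasing index. Give the first $v$ members the provisional $Y$-value $+\infty$, and give all other members of $V$ the provisional $Y$-value $-\infty$.
\item Break ties among observed $X$-values by decreasing observed or provisional $Y$-value, and then by increasing index. Break ties among observed $Y$-values by decreasing observed or provisional $X$-value, and then by decreasing index.
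\end{enumerate}
The provisional values are then discarded, so $\mathcal{T}(u,v)$ has the same missing components as the original data and has no ties.
\end{definition}

\begin{theorem}\label{thm:ties}
For missing data with ties, $\Dmax$ is the largest of the upper bounds of the data sets $\mathcal{T}(u,v)$. Both $\Dmax$ and an imputation attaining it are computed in $\bo((n_1+1)(n_2+1)n)$ time after sorting.
\end{theorem}

In particular, ties among complete pairs alone do not affect the linear running time.

\subsubsection{General intervals}

The interval graph of $I_1,\dots,I_n$ has vertex set $[n]$, with $i$ adjacent to $j$ when $I_i\cap I_j\ne\emptyset$.

\begin{theorem}\label{thm:hard}
If $J_i=I_i$ for all $i$, then $\Dmax$ is twice the size of a maximum cut of the interval graph of $I_1,\dots,I_n$. Consequently, given intervals and an integer $L$, it is NP-complete to decide whether $\Dmax\ge L$.
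\end{theorem}

This result leaves some intermediate cases open. We do not determine the complexity of $\Dmax$ when the only incomplete values are right-censored, or when one vector has general intervals and the other is fully observed.

\subsection{Additional Results}

The two bounds describe the whole set of possible values.

\begin{proposition}\label{prop:values}
For arbitrary intervals, the values of $D$ over all imputations are exactly $\Dmin,\Dmin+2,\dots,\Dmax$.
\end{proposition}

The cost of sorting cannot be avoided, even when nothing is missing.

\begin{proposition}\label{prop:sorting}
Any deterministic algorithm that computes $\Dmin$ or $\Dmax$, and accesses the data only through comparisons of values within $X$ or within $Y$, needs $\Omega(n\log n)$ comparisons in the worst case.
\end{proposition}

\section{Independence Testing with Incomplete Data}

The test of \cite{zab} rejects independence only when every imputation would do so. We apply the same principle to intervals. Let $D_0$ be the footrule between a fixed and a uniformly random permutation of $[n]$. For a level $\gamma$, choose $q_-$ and $q_+$ with $\Pr(D_0\le q_-)\le\gamma/2$ and $\Pr(D_0\ge q_+)\le\gamma/2$. Let $\Dmin^-$ be the lower bound computed from the intervals $I_i$ and $-J_i$.

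\begin{proposition}\label{prop:test}
Let the pairs $(X(i),Y(i))$ be independent and identically distributed, with independent continuous coordinates. Let $I_i\ni X(i)$ and $J_i\ni Y(i)$ be arbitrary random intervals. Then each of the following events has probability at most $\gamma$:
\begin{enumerate}
\item[(a)] $\Dmin\ge q_+$ or $\Dmax\le q_-$;
\item[(b)] $\Dmin\ge q_+$ or $\Dmin^-\ge q_+$.
\end{enumerate}
\end{proposition}

Rejecting on event (a) is the test of \cite{zab}, with exact quantiles in place of the normal approximation. Given the quantiles, it now takes $\bo(n\log n)$ time for missing data without ties, and polynomial time with ties. For general intervals it involves the NP-hard quantity $\Dmax$. Event (b) avoids this by using a large footrule between $X$ and $-Y$ as the evidence of positive dependence. It needs two calls to Algorithm~\ref{alg:lower}, and so takes $\bo(n\log n)$ time under any combination of missingness, rounding and censoring.

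\section*{Supplementary Material}
\appendix

\section{Proof of lower bounds}

\subsection{Proof of Lemma~\ref{lem:path}}

If $\beta>0$ then $s<2n$, and if $\alpha>0$ then $t<2n$. So the prescribed step exists when $\alpha\ne\beta$. On the side $s=2n$ we have $\beta=0$, so a $Y$-step there is not rising; the side $t=2n$ is symmetric. Hence the rule is always applicable, and the path ends at $(2n,2n)$, where $\alpha=\beta=0$. We also record the following consequence of the rule:
\begin{equation}\label{eq:both}
\begin{gathered}
\text{if the path takes a rising step from a point with $\alpha=\beta$,}\\
\text{then both steps from that point exist and are rising.}
\end{gathered}
\end{equation}

A non-neutral $X$-step increases $\alpha-\beta$ by one, and a non-neutral $Y$-step decreases it by one. Starting from $\alpha=\beta$, the next non-neutral step therefore gives $|\alpha-\beta|=1$. The rule then takes only steps in the other direction, until a non-neutral one restores equality. This proves the statements about pairs.

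Step $\nu_i$ passes a left endpoint and step $\mu_i$ passes a right endpoint, so $\nu_i\ne\mu_i$. By definition,
\begin{equation}\label{eq:times}
i\in N(z_\tau)\iff\tau\ge\nu_i,\qquad i\in M(z_\tau)\iff\tau\ge\mu_i.
\end{equation}
Thus a free index never lies in $M\setminus N$, while a forced index enters this set at step $\mu_i$ and leaves it at step $\nu_i$. By \eqref{eq:MN}, these are exactly the rising and the falling steps.

Let $i$ be forced. If step $\mu_i$ passes $b_i$, then $a_i$ was passed earlier, so step $\nu_i$ passes $a_i'$. Symmetrically, if step $\mu_i$ passes $b_i'$, then step $\nu_i$ passes $a_i$. So $x_i$ and $y_i$ are well defined.

For every index, forced or free, $x_i$ lies weakly between the steps that pass $a_i$ and $b_i$. Hence $b_i<a_j$ implies $x_i<x_j$. The same holds for the $y_i$, so $(\sigma_*,\pi_*)$ is an imputation. \qed

\subsection{Proof of Lemma~\ref{lem:cost}}

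Let time increase, and grow two sets $A$ and $B$ by adding $i$ to $A$ at time $x_i$ and to $B$ at time $y_i$. A free index is added to both sets at once, and free indices with the same time are added one by one in order of index. At every moment $A=A_{|A|}$ and $B=B_{|B|}$, where these sets refer to $(\sigma_*,\pi_*)$.

A free index never lies in just one of the sets. A forced index lies in $A\setminus B$ exactly while it is counted by $\alpha$, and in $B\setminus A$ exactly while it is counted by $\beta$. So after any addition at time $\tau$ or $\tau+\frac12$,
\[
|A\setminus B|=\alpha(z_\tau),\qquad |B\setminus A|=\beta(z_\tau),\qquad |A|-|B|=\alpha(z_\tau)-\beta(z_\tau).
\]
By Lemma~\ref{lem:path}, $\min(|A|,|B|)$ increases by one at each closing step and at each addition of a free index, and at no other moment. These events therefore correspond bijectively to its new values $k=1,\dots,n$.

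Consider the event with new value $k$, at time $\tau$ or $\tau+\frac12$. If $|A|=|B|$, then $\delta_k=\alpha(z_\tau)=H_\tau$. Otherwise a free index $i$ has just been added, and by symmetry we may assume $|A|=k+1$ and $|B|=k$. Then $A_k=A\setminus\{i\}$ and $i\in B_k=B$. Hence
\[
\delta_k=|B\setminus A|+1=\beta(z_\tau)+1=\alpha(z_\tau)=H_\tau. \tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:exc}}

Write $z_\tau=(s_\tau,t_\tau)$. The sequence $H_\tau$ starts and ends at $0$ and changes by at most one per step. So every time $\tau$ with $H_\tau>h$ lies strictly inside exactly one excursion above $h$.

(i) From a point with $\alpha>\beta$ the path takes a $Y$-step, which cannot increase $H$. The same holds symmetrically when $\alpha<\beta$. As $H_{\ell+1}>H_\ell$, we have $\alpha=\beta=h$ at $z_\ell$, and step $\ell+1$ is rising.

A step changes at most one of $\alpha$ and $\beta$, so $H$ cannot decrease from a point with $\alpha=\beta$. As $H_{r-1}=h+1>H_r$, we have $\{\alpha,\beta\}=\{h,h+1\}$ at $z_{r-1}$, and step $r$ lowers the larger of the two. Therefore $\alpha=\beta=h$ at $z_r$, and step $r$ is closing.

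(ii) Let $z=(s,t)$ satisfy $H(z)\le h$ and $z\not\le z_\ell$. By \eqref{eq:both},
\[
\alpha(s_\ell+1,t_\ell)=\beta(s_\ell,t_\ell+1)=h+1.
\]
If $s>s_\ell$ and $t\le t_\ell$, monotonicity gives $\alpha(z)\ge h+1$. If $t>t_\ell$ and $s\le s_\ell$, it gives $\beta(z)\ge h+1$. Both are impossible, so $s>s_\ell$ and $t>t_\ell$. In particular $z\ge z_{\ell+1}$.

Now suppose that $z\ge z_\tau$ for some $\ell<\tau<r$. If step $\tau+1$ is an $X$-step, the rule gives $\beta(z_\tau)\ge\alpha(z_\tau)$, and so $\beta(z_\tau)=H_\tau>h$. If we had $s=s_\tau$, then $t\ge t_\tau$ would give $\beta(z)\ge\beta(z_\tau)>h$. Hence $s>s_\tau$, that is, $z\ge z_{\tau+1}$. The case of a $Y$-step is symmetric. By induction $z\ge z_r$.

(iii) Fix an excursion $(\ell,r)$. By (i) and Lemma~\ref{lem:path}, the non-neutral steps among $\ell+1,\dots,r$ form some number $\kappa$ of whole pairs. Since $\alpha+\beta=2h$ at both ends, exactly $\kappa$ of these $2\kappa$ steps are rising.

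By \eqref{eq:times}, $E=\{i:\mu_i\le r,\ \nu_i>\ell\}$. A forced index belongs to $E$ exactly when $\mu_i\le\ell<\nu_i$ or $\ell<\mu_i\le r$. There are $2h$ indices of the first kind by \eqref{eq:MN}, and $\kappa$ of the second kind. A free index belongs to $E$ exactly when its window $\{\nu_i,\dots,\mu_i-1\}$ lies strictly inside the excursion. If $f$ is the number of such free indices, then
\[
|E|=2h+\kappa+f.
\]

We now count the values greater than $h$ in Lemma~\ref{lem:cost}. A closing step contributes exactly when it lies strictly inside an excursion. Our excursion contains $\kappa-1$ such steps, because its last closing step is $r$. Since $\tau_i$ minimises $H$ on the window, a free index contributes exactly when $H>h$ on its whole window, that is, when the window lies strictly inside an excursion. So our excursion accounts for $\kappa-1+f=|E|-2h-1$ values. Summing over the excursions proves the claim. \qed

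\subsection{Proof of Theorem~\ref{thm:lower}}

Let $(\sigma,\pi)$ be any imputation, with sets $A_k,B_k$ and numbers $\delta_k$. Define grid points $\zeta_0=(0,0)$, $\zeta_n=(2n,2n)$ and
\[
\zeta_k=\Big(\max_{i\in A_k}a_i,\ \max_{i\in B_k}a_i'\Big),\qquad 0<k<n.
\]
For $\zeta_k=(s,t)$ we have
\[
\{i:b_i\le s\}\subseteq A_k\subseteq\{i:a_i\le s\},\qquad \{i:b_i'\le t\}\subseteq B_k\subseteq\{i:a_i'\le t\}.
\]
This is clear for $k=0$ and $k=n$. Otherwise $s=a_j$ for some $j\in A_k$, and $b_i\le s$ implies $i\prec_X j$ and hence $i\in A_k$. The second inclusion is immediate, and the argument for $B_k$ is the same. It follows that
\begin{equation}\label{eq:zeta}
H(\zeta_k)\le\delta_k,\qquad M(\zeta_k)\subseteq A_k\cup B_k,\qquad A_k\cap B_k\subseteq N(\zeta_k).
\end{equation}

Fix $h\ge0$ and let $K=\{k:\delta_k\le h\}$. This set contains $0$ and $n$, so
\begin{equation}\label{eq:gaps}
T_h(\sigma,\pi)=\sum (k'-k-1),
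\end{equation}
where the sum runs over the pairs $k<k'$ of consecutive elements of $K$.

Take an excursion $(\ell,r)$ above $h$. We have $\zeta_0\le z_\ell$ and $\zeta_n\not\le z_\ell$. Let $k'$ be the least element of $K$ with $\zeta_{k'}\not\le z_\ell$, and let $k$ be its predecessor in $K$. Then $\zeta_k\le z_\ell$, and $\zeta_{k'}\ge z_r$ by \eqref{eq:zeta} and Lemma~\ref{lem:exc}(ii). Assign the excursion to the pair $(k,k')$.

Suppose that $\lambda\ge1$ excursions are assigned to $(k,k')$. List them in order of time as $(\ell_j,r_j)$, with sets $E_j$, for $1\le j\le\lambda$. By \eqref{eq:zeta} and the monotonicity of $M$ and $N$, each $E_j$ is contained in
\[
(A_{k'}\cup B_{k'})\setminus(A_k\cap B_k).
\]
This set has $(k'+\delta_{k'})-(k-\delta_k)\le k'-k+2h$ elements.

The sets $E_j$ overlap only a little. An element of $E_1\cup\dots\cup E_{j-1}$ belongs to $M(z_{\ell_j})$, because $r_{j-1}\le\ell_j$. An element of $E_j$ does not belong to $N(z_{\ell_j})$. So by \eqref{eq:MN} and Lemma~\ref{lem:exc}(i), $E_j$ shares at most $2h$ elements with the union of the earlier sets. Therefore
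\[
k'-k+2h\ \ge\ \Big|\bigcup_{j=1}^\lambda E_j\Big|\ \ge\ \sum_{j=1}^\lambda|E_j|-2h(\lambda-1),
\]
and so
\[
k'-k-1\ \ge\ \sum_{j=1}^\lambda(|E_j|-2h)-1\ \ge\ \sum_{j=1}^\lambda(|E_j|-2h-1).
\]
If no excursion is assigned to $(k,k')$, the inequality between the outer terms is trivial.

Summing over all pairs, and using \eqref{eq:gaps} and Lemma~\ref{lem:exc}(iii), gives $T_h(\sigma,\pi)\ge T_h(\sigma_*,\pi_*)$. By \eqref{eq:profile}, $D(\sigma,\pi)\ge D(\sigma_*,\pi_*)$. The running time was established in Remark~\ref{rem:lower}. \qed

\section{Proof of upper bounds}

\subsection{Proof of Proposition~\ref{prop:cut}}

Each key is an endpoint of the corresponding interval, so $(\sigma_S,\pi_S)$ is an imputation. For any rank vector $\sigma$,
\[
\sum_{i\in S}\sigma(i)=\binom{|S|+1}{2}+\#\{(i,j)\in S\times S^c:\sigma(i)>\sigma(j)\}.
\]
Let $(i,j)\in S\times S^c$. In any imputation, $\sigma(i)>\sigma(j)$ requires $i\not\prec_X j$, and for $\sigma_S$ the two conditions are equivalent. Likewise $j\prec_Y i$ forces $\pi(i)>\pi(j)$, and for $\pi_S$ the two conditions are equivalent. This proves \eqref{eq:cut}. It also shows that $g(S)$ is the maximum of $\sum_{i\in S}\{\sigma(i)-\pi(i)\}$ over all imputations.

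The differences $\sigma(i)-\pi(i)$ sum to zero over $[n]$, so
\[
D(\sigma,\pi)=2\max_S\sum_{i\in S}\{\sigma(i)-\pi(i)\}.
\]
Exchanging the two maxima gives $\Dmax=2\max_S g(S)$. The same identity gives $D(\sigma_S,\pi_S)\ge2g(S)$, which proves the last statement. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

\emph{The formula.} Let $S$ contain $u$, $v$ and $w$ members of $U$, $V$ and $W$. Under $\sigma_S$, the $u+w$ members of $S$ with missing $X$ take the highest ranks, and each observed $X(i)$ has rank $R_i+m_1+m_3-u-w$. Under $\pi_S$, the $v+w$ members of $S$ with missing $Y$ take the lowest ranks, and each observed $Y(i)$ has rank $R_i'+v+w$. Hence
\begin{align}
g(S)={}&\sum_{i\in S\cap C}(R_i-R_i'+m_1+m_3-u-v-2w)+\sum_{i\in S\cap V}R_i-\sum_{i\in S\cap U}R_i'\notag\\
&+v(m_1+m_3-u-w)-u(v+w)+(u+w)n-\binom{u+w}{2}-\binom{v+w+1}{2}.\label{eq:g}
\end{align}
For fixed $u,v,w$, the three sums are optimised separately. The first has maximum $\Phi(u+v+2w)$, attained by keeping its positive terms. The other two are optimised by the $v$ members of $V$ with largest $X$ and the $u$ members of $U$ with smallest $Y$. These members also have the $v$ smallest values of $e_i$ in $V$ and the $u$ smallest values in $U$. Let $\Sigma(u,v)$ be the sum of these $u+v$ values.

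The member of $V$ with the $j$th largest $X$ has $R_i=n-m_1-m_3-e_i-(j-1)$. The member of $U$ with the $j$th smallest $Y$ has $R_i'=e_i+j$. So the optimum of the second and third sums together is
\[
v(n-m_1-m_3)-\binom v2-\binom{u+1}2-\Sigma(u,v).
\]
Substitute this in \eqref{eq:g}, and use the identity
\[
\binom v2+\binom{v+w+1}2+\binom{u+1}2+\binom{u+w}2=u^2+v^2+w^2+uw+vw.
\]
The maximum of $g(S)$ for fixed $u,v,w$ is then
\[
\Phi(u+v+2w)+(u+v+w)(n-u-v-w)-\Sigma(u,v).
\]
For fixed $p=u+v$, the minimum of $\Sigma(u,v)$ is $e_{(1)}+\dots+e_{(p)}$. Proposition~\ref{prop:cut} now gives the formula.

\emph{The algorithm.} Fix $c=p+2w$. The feasible values of $p$ form the set $P(c)$, and $p+w=(c+p)/2$. Passing from $p-2$ to $p$ within $P(c)$ leaves $\Phi(c)$ unchanged and increases $p+w$ by one. So it changes $F$ by
\[
n+1-(c+p)-e_{(p-1)}-e_{(p)}=\psi_p-c.
\]
The sequence $\psi_p$ is strictly decreasing. Therefore the change is positive for $p\le\bar p(c)$ and non-positive for $p>\bar p(c)$. The element of $P(c)$ closest to $\bar p(c)$ is thus optimal, and Algorithm~\ref{alg:upper} is correct.

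Its running time was established in Remark~\ref{rem:upper}. From an optimal $(p,w)$, the first part of the proof constructs an optimal $S$, and then $(\sigma_S,\pi_S)$, in $\bo(n)$ further steps. \qed

\subsection{Proof of Theorem~\ref{thm:ties}}

Every imputation of $\mathcal{T}(u,v)$ is an imputation of the original data. It therefore suffices to find an imputation that attains $\Dmax$ and is an imputation of some $\mathcal{T}(u,v)$.

Call an imputation \emph{extreme} if, in each vector, every missing value is ranked above all observed values or below all of them. Each $(\sigma_S,\pi_S)$ is extreme, so by Proposition~\ref{prop:cut} some extreme imputation attains $\Dmax$. Among these, choose $(\sigma,\pi)$ with the largest value of $\sum_i\{\sigma(i)-\pi(i)\}^2$. We claim that
\begin{equation}\label{eq:opposite}
\text{if $i\neq j$, and $I_i=I_j$ or $J_i=J_j$, then $\sigma$ and $\pi$ order $i$ and $j$ oppositely.}
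\end{equation}
Suppose instead that $I_i=I_j$, $\sigma(i)<\sigma(j)$ and $\pi(i)<\pi(j)$. Exchanging $\sigma(i)$ and $\sigma(j)$ gives another extreme imputation. By convexity of the absolute value, the exchange does not decrease $D$. It increases the sum of squares by $2\{\sigma(j)-\sigma(i)\}\{\pi(j)-\pi(i)\}>0$, a contradiction. The case $J_i=J_j$ is symmetric.

Indices that share both intervals can be relabelled among themselves without changing the data. So we may assume that, within each such class, $\sigma$ increases with the index. By \eqref{eq:opposite}, $\pi$ then decreases with the index.

Let $u$ be the number of members of $U_0$ that $\sigma$ ranks above the observed $X$-values. Let $v$ be the number of members of $V_0$ that $\pi$ ranks above the observed $Y$-values. The vector $\pi$ orders $U_0$ as in the list of Definition~\ref{def:ties}, and by \eqref{eq:opposite} the vector $\sigma$ reverses this order. Hence the $u$ members ranked high by $\sigma$ are those with provisional value $+\infty$, and the other members of $U_0$ are ranked below all observed values. The same argument applies to $V_0$.

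Now take two indices $i,j$ with the same observed $Y$-value.
\begin{itemize}
\item Suppose $I_i=I_j$. Then $\pi$ orders them by decreasing index. So does $\mathcal{T}(u,v)$: either they have the same observed $X$-value, or both lie in $U$ and the larger index has a provisional value at least as large.
\item Suppose $I_i\ne I_j$. Then one index lies in $C$ and the other in $C\cup U_0$. Their observed or provisional $X$-values differ, and $\sigma$ orders them by these values. By \eqref{eq:opposite}, $\pi$ orders them in reverse, as $\mathcal{T}(u,v)$ does.
\end{itemize}
Ties among observed $X$-values are handled symmetrically, with increasing index in place of decreasing index. Hence $(\sigma,\pi)$ is an imputation of $\mathcal{T}(u,v)$.

After sorting, the observed values can be replaced by integers in $[n]$. Each $\mathcal{T}(u,v)$ is then built by radix sort in $\bo(n)$ time, and solved by Theorem~\ref{thm:upper} in $\bo(n)$ time. There are $(n_1+1)(n_2+1)$ of them. \qed

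\subsection{Proof of Theorem~\ref{thm:hard}}

Here $\prec_X$ and $\prec_Y$ are the same order $\prec$. Since $j\prec i$ implies $i\not\prec j$, equation \eqref{eq:cut} says that $g(S)$ counts the pairs $(i,j)\in S\times S^c$ with neither $i\prec j$ nor $j\prec i$. These are the pairs with $I_i\cap I_j\ne\emptyset$. So $g(S)$ is the size of the cut $(S,S^c)$ in the interval graph, and Proposition~\ref{prop:cut} gives the first statement.

By \cite[Theorem~1]{abmr}, it is NP-complete to decide whether an interval graph has a cut of at least a given size, and the reduction there constructs the intervals explicitly. So our problem is NP-hard. It lies in NP because an imputation is a certificate. \qed

\section{Proof of the remaining results}

\subsection{Proof of Proposition~\ref{prop:values}}

Let $\sigma\ne\sigma'$ be rank vectors that respect $\prec_X$. Some two indices with consecutive ranks in $\sigma$ are ordered oppositely by $\sigma'$. They are incomparable under $\prec_X$, so exchanging their ranks in $\sigma$ preserves $\prec_X$. The exchange also reduces the number of pairs on which $\sigma$ and $\sigma'$ disagree. The same holds for $\prec_Y$. Hence any two imputations are joined by a sequence of such exchanges.

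Each exchange replaces one element of a single set $A_k$ or $B_k$, so it changes one $\delta_k$ by at most one. By \eqref{eq:profile}, $D$ is even and changes by at most two at each exchange. A sequence from a minimiser to a maximiser therefore takes every even value in between. \qed

\subsection{Proof of Proposition~\ref{prop:sorting}}

Consider fully observed data, for which both bounds equal $D$. Suppose that the inputs $(\sigma,\sigma)$ and $(\sigma',\sigma')$, with $\sigma\ne\sigma'$, reach the same leaf of the decision tree. Each comparison involves only one vector, so the input $(\sigma,\sigma')$ reaches that leaf too. This is impossible, because $D(\sigma,\sigma)=0<D(\sigma,\sigma')$. The tree therefore has at least $n!$ leaves, and its depth is $\Omega(n\log n)$. \qed

\subsection{Proof of Proposition~\ref{prop:test}}

Let $D_1$ and $D_2$ be the footrules of the complete data $(X,Y)$ and $(X,-Y)$. Under the hypothesis, each has the distribution of $D_0$. The true ranks form an imputation however the intervals were chosen, so $\Dmin\le D_1\le\Dmax$ and $\Dmin^-\le D_2$. Event (a) implies $D_1\ge q_+$ or $D_1\le q_-$. Event (b) implies $D_1\ge q_+$ or $D_2\ge q_+$. A union bound completes the proof. \qed

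\end{document}
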